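\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Net}{\mathfrak N}
\newcommand{\KG}{\mathbf K}
\newcommand{\Tr}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\begin{abstract}
Compositional finite abstractions are known to verify approximate initial-state opacity of switched networks under incremental stability, dwell-time and small-gain conditions. We remove all three conditions. For deterministic subsystems with continuous dynamics and outputs on finite unions of compact boxes, we derive from local abstractions an upper bound on the opacity level of the network. As the grids are refined, the bound converges to the \emph{robust} level, which is the worst level under arbitrarily small perturbations of the dynamics and initial sets that respect the interconnection graph. We then determine the graphs on which robust opacity can be certified. If any two ancestors of a subsystem are joined by a directed path, the bound is computable. On every other graph, no algorithm certifies exactly the robustly opaque networks, even for piecewise affine rational data. On all graphs, a simpler computable bound converges to the nominal level both for the small-gain networks treated earlier and for Baire generic networks. An example treats rings of any size in which every mode is unstable.
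\end{abstract}

\title[Opacity of Switched Networks without Stability]{Verification of Initial-State Opacity for Switched Networks without Stability: Robust Completeness and a Graph Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
The measurements of a cyber-physical system can reveal where the system started. Approximate initial-state opacity \cite{YZL} rules this out for an intruder of limited precision $\delta$: each run from a secret state must have a \emph{cover}, that is, a run from a non-secret state whose outputs stay within $\delta$ of its own. We call the infimum of such $\delta$ the \emph{opacity level}.

For networks of switched systems, Liu, Swikir and Zamani \cite{LSZ} bound this level using finite abstractions that are built one subsystem at a time. Their main result \cite[Theorems 14, 21 and 24]{LSZ} needs every mode to be incrementally input-to-state stable ($\delta$-ISS), the dwell times to be long enough, and the gains to satisfy a small-gain condition. They name unstable modes as a direction for further work. In this paper we ask what local abstractions can certify when the subsystems are merely continuous. The answer depends on the interconnection graph.

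\subsection{Related Works}
Opacity-preserving simulation relations, and an estimator that checks opacity of finite systems, were introduced in \cite{YZL}. The compositional constructions in \cite{LSZ}, in its journal version \cite{LSZ2} and in \cite{LZ} rely on stability and small-gain assumptions. Barrier certificates \cite{LZb,KLZ,AMTZ} dispense with stability, but these works give sufficient conditions only.

The principle that robust properties can be verified without stability goes back to work on reachability \cite{Fr,AB}. The result closest to ours is that of J.~Liu \cite{JL}, who shows that over-approximating abstractions are complete for robust controller synthesis. We use abstractions of the same kind. The argument of \cite{JL} treats a perturbation as a disturbance chosen freely along one run. This does not suffice here. Opacity compares different runs of one perturbed model, and in a network the perturbation of a subsystem sees only its neighbors.

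Several of our tools come from other areas. Passing information through the low-order digits of a signal is an old device in decentralized control \cite{SA}. The dependence of decidability on an ordering of information was found in multiplayer games and distributed synthesis \cite{PRe,PRo,KV,FS}. We adapt the tree automata method of \cite{PRo,KV} and the tiling game of \cite{BK}, and we take the word ``fork'' from \cite{FS}. In our setting there are no controllers to design. The distributed players are the modeling errors of the subsystems.

\subsection{Contributions}
We consider deterministic subsystems with continuous dynamics and outputs on finite unions of compact boxes, and arbitrary dwell times. The results are collected in Theorem~\ref{main}.

First, local abstractions give an upper bound on the opacity level of every such network. The bounds converge to the robust level, defined by small perturbations of the dynamics and initial sets that keep the graph. No certificate that tolerates such perturbations can prove a smaller level. The main step turns a violation in the abstraction into a continuous, deterministic, time-invariant perturbation of the individual subsystems.

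Second, we classify the graphs. The bound is computable on fork-free graphs, which include all strongly connected graphs, cascades and out-trees. On each remaining graph, no algorithm is sound and complete for certifying robust opacity.

Third, on any graph, a simpler computable bound converges to the nominal level under the hypotheses of \cite{LSZ}. So whenever \cite{LSZ} certifies $\delta$, we certify every larger number. The same convergence holds on a dense $G_\delta$ set of all networks.

We do not lower the cost of checking the composed finite model, and for some networks the robust level exceeds the nominal one.

\subsection{Organization}
Section~\ref{s:pre} fixes the model. Section~\ref{s:abs} defines the abstractions and proves soundness, and Section~\ref{s:comp} proves completeness. Section~\ref{s:ver} treats computability and states the main theorem. Section~\ref{s:ex} gives an example, and Section~\ref{s:con} concludes.

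\section{Notation and Preliminaries}\label{s:pre}
\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$. All norms are infinity norms, and $d_H$ is the Hausdorff distance. A box is a product of compact intervals of positive length. For $J\subseteq[1;N]$, a subscript $J$ denotes the product or subvector indexed by $J$. An omitted subscript means $J=[1;N]$.

Let $G$ be a directed graph on $[1;N]$. The set $I_i$ consists of $i$ and its in-neighbors. The length of a shortest directed path from $j$ to $i$ is $\dist(j,i)$, and $A_i=\{j:\dist(j,i)<\infty\}$ is the set of \emph{ancestors} of $i$, including $i$. The complete directed graph is $\KG$.

\begin{definition}
The graph $G$ has a \emph{fork} if some vertex has ancestors $j_1,j_2$ with $j_1\notin A_{j_2}$ and $j_2\notin A_{j_1}$. Otherwise it is \emph{fork-free}.
\end{definition}

\subsection{Networks of Switched Systems}
\begin{definition}\label{net}
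A network $\Sigma$ on $G$ consists of the following data for each $i\in[1;N]$:
\begin{itemize}
\item a state set $X_i\subset\R^{n_i}$ that is a finite union of boxes;
\item compact sets $S_i,R_i\subseteq X_i$ of secret and non-secret initial states, where every $S_i$ and at least one $R_i$ is nonempty;
\item a finite mode set $P_i$ and a dwell time $k_i\ge1$;
\item continuous maps $f_{i,p}:X_{I_i}\to X_i$ for $p\in P_i$, and a continuous output map $h_i:X_i\to\R^{m_i}$.
\end{itemize}
Its runs satisfy
\[
x_i(k+1)=f_{i,p_i(k)}(x_{I_i}(k)),\qquad y_i(k)=h_i(x_i(k)),
\]
abbreviated $x(k+1)=f_{p(k)}(x(k))$, $y(k)=h(x(k))$. Each mode word $p_i$ must be \emph{admissible}: its maximal constant blocks, except the last, have length at least $k_i$.
\end{definition}

Admissibility is tracked by a finite deterministic automaton, the \emph{clock}, and every admissible word can be extended. A run is \emph{secret} if $x_i(0)\in S_i$ for all $i$. It is \emph{non-secret} if $x_i(0)\in S_i\cup R_i$ for all $i$ and $x_i(0)\in R_i$ for some $i$.

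A deterministic network of \cite{LSZ} with continuous maps takes this form after internal outputs are substituted for internal inputs. Then $h_i$ is the external output, and $S_i$, $R_i$ are the closures of $\mathbb X_{0_i}\cap\mathbb X_{s_i}$ and $\mathbb X_{0_i}\setminus\mathbb X_{s_i}$.

For a given $\Sigma$ we fix a common modulus of continuity $\omega$ of all $f_{i,p}$ and $h_i$. We take it nondecreasing, with $\omega(r)\ge r$ and $\omega(r)\to0$ as $r\to0$.

\subsection{Approximate Initial-state Opacity}
\begin{definition}
The opacity level of $\Sigma$ is $\delta(\Sigma)=\sup_T\delta_T(\Sigma)$, where
\[
\delta_T(\Sigma)=\max_{x\text{ secret}}\ \min_{\bar x\text{ non-secret}}\ \max_{0\le k\le T}\|h(x(k))-h(\bar x(k))\|.
\]
The runs $x$ and $\bar x$ may use different modes.
\end{definition}

The extrema are attained by compactness. By continuity, passing to closures of the initial sets does not change their values. Thus a network is $\theta$-approximate initial-state opaque in the sense of \cite{YZL,LSZ} for every $\theta>\delta(\Sigma)$, and for no $\theta<\delta(\Sigma)$.

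Fix the state sets, mode sets, dwell times, output maps, and the indices with $R_i\neq\emptyset$. The networks on $G$ with these data form a complete metric space $\Net_G$ under
\[
d(\Sigma,\Sigma')=\max_{i,p}\max\Big\{\sup_x\|f_{i,p}(x)-f'_{i,p}(x)\|,\ d_H(S_i,S_i'),\ d_H(R_i,R_i')\Big\},
\]
where $d_H(\emptyset,\emptyset)=0$.

\begin{definition}
The \emph{robust opacity level} of $\Sigma\in\Net_G$ is
\[
\delta_G^+(\Sigma)=\lim_{\eps\downarrow0}\ \sup\{\delta(\Sigma'):\Sigma'\in\Net_G,\ d(\Sigma,\Sigma')\le\eps\}.
\]
\end{definition}

A perturbed subsystem may thus depend on the states of its neighbors, but on no other subsystem. Any bound on the level that is valid in a neighborhood of $\Sigma$ is at least $\delta^+_G(\Sigma)$. Since $\Net_G$ embeds isometrically in $\Net_\KG$, we have $\delta\le\delta_G^+\le\delta_\KG^+$.

We build perturbations with the following lemma.

\begin{lemma}\label{ext}
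There is a function $\pi$, depending only on the state sets, with $\pi(b)\to0$ as $b\to0$, such that the following holds for small $b$. If $E\subseteq X_{I_i}$ is closed and $g:E\to X_i$ is continuous and within $b$ of $f_{i,p}$ on $E$, then $g$ extends to a continuous map $X_{I_i}\to X_i$ within $\pi(b)$ of $f_{i,p}$.
\end{lemma}
\begin{proof}
By Tietze's theorem in each coordinate, $g-f_{i,p}$ has a continuous extension $c$ with $\|c\|\le b$. The set $X_i$ is a compact polyhedron, so a compact neighborhood of it retracts onto it. Compose $f_{i,p}+c$ with this retraction, and let $\pi$ be the modulus of continuity of the retraction.
\end{proof}

\section{Finite Abstractions and Their Opacity Level}\label{s:abs}
The local abstractions are those of \cite[Definition 17]{LSZ}, with a larger ball of successors and with the clocks kept separately.

\begin{definition}\label{abs}
Let $\eta>0$ and $\nu=2\eta+\omega(2\eta)$. An \emph{$\eta$-abstraction} of $\Sigma$ consists of, for each $i$:
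\begin{itemize}
\item a finite grid $Q_i\subset X_i$ with $d_H(Q_i,X_i)\le\eta$;
\item sets $\hat S_i,\hat R_i\subseteq Q_i$ within Hausdorff distance $\eta$ of $S_i,R_i$, respectively;
\item for $p\in P_i$ and $q\in Q_{I_i}$, a set $\Delta_{i,p}(q)\subseteq Q_i$ that contains all grid points within $\nu$ of $f_{i,p}(q)$, and only grid points within $2\nu$ of it.
\end{itemize}
\end{definition}

The sets $\Delta_{i,p}(q)$ are nonempty, and each is computed from one subsystem. We write $\Delta_p(q)=\prod_i\Delta_{i,p_i}(q_{I_i})$.

Without stability, an abstract run need not be close to any concrete run. A cover must therefore not be allowed to choose its abstract successors. We give that choice to an adversary whose information is limited by the graph.

Let $\Lambda_i=(\hat S_i\times\{\mathrm s\})\cup(\hat R_i\times\{\mathrm r\})$ be the set of \emph{labels} of subsystem $i$. A label consists of a grid point and a tag. A \emph{history} of length $k$ is a tuple $H=(\lambda,p(0),\dots,p(k-1))$ with $\lambda\in\Lambda$ and admissible mode words. It is secret if all its tags are $\mathrm s$, and non-secret otherwise. We write $H_m$ for its prefix of length $m$, $Hp$ for its extension by $p$, and $H|_J$ for the labels and modes of the subsystems in $J$.

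\begin{definition}
A \emph{$G$-resolution} assigns to each history $H$ a point $\rho(H)\in Q$ such that:
\begin{enumerate}
\item[(R1)] if $H=(\lambda)$ has length zero, $\rho_i(H)$ is the grid point of $\lambda_i$;
\item[(R2)] $\rho(Hp)\in\Delta_p(\rho(H))$;
\item[(R3)] $\rho_i(H)$ depends only on $H|_{A_i}$.
\end{enumerate}
The \emph{abstract level} is
\begin{equation}\label{hat}
\hat\delta_G=\max_{\rho,\,T}\ \max_{H\text{ secret}}\ \min_{\bar H\text{ non-secret}}\ \max_{0\le k\le T}\|h(\rho(H_k))-h(\rho(\bar H_k))\|,
\end{equation}
where $\rho$ ranges over $G$-resolutions and $H,\bar H$ have length $T$.
\end{definition}

The outer maximum exists because only finitely many output distances occur. Condition (R3) is void if $G$ is strongly connected. In general $\hat\delta_G\le\hat\delta_\KG$.

\begin{theorem}[Soundness]\label{sound}
For every $\eta$-abstraction of $\Sigma$ and every $\Sigma'\in\Net_G$ with $d(\Sigma,\Sigma')\le\eta$,
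\[
\delta(\Sigma')\le\hat\delta_G+2\omega(2\eta).
\]
\end{theorem}
\begin{proof}
Fix a secret run $x$ of $\Sigma'$ of length $T$. For each $i$ choose a label $\lambda_i^*$ with tag $\mathrm s$ whose grid point is within $2\eta$ of $x_i(0)$. Give every label a representative within $2\eta$ of its grid point, in $S_i'$ or $R_i'$ according to its tag. For $\lambda_i^*$ take $x_i(0)$.

Let $x(H)$ be the state that $\Sigma'$ reaches from the representatives of the labels of $H$ under the modes of $H$. Define $\rho$ by (R1) at length zero. At positive lengths let $\rho_i(H)$ be the grid point nearest to $x_i(H)$, with a fixed rule for ties. Then $\|\rho(H)-x(H)\|\le2\eta$ for all $H$. Condition (R3) holds because $x_i(H)$ depends only on $H|_{A_i}$. Condition (R2) holds because
\begin{align*}
\|\rho(Hp)-f_p(\rho(H))\|&\le\eta+\|f'_p(x(H))-f_p(x(H))\|+\|f_p(x(H))-f_p(\rho(H))\|\\
&\le2\eta+\omega(2\eta)=\nu.
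\end{align*}
Apply \eqref{hat} to the history formed by $\lambda^*$ and the modes of $x$, and let $\bar H$ attain the minimum. Then $x(\bar H_0),\dots,x(\bar H_T)$ is a non-secret run of $\Sigma'$, and its outputs are within $\hat\delta_G+2\omega(2\eta)$ of those of $x$.
\end{proof}

\begin{remark}
Condition (R3) matters already for the cascade $1\to2$. On $[0,1]^2$ let $x_1^+=x_1$ and $x_2^+=(x_1+x_2)/2$, with $h_1(x_1)=x_1$, $h_2=0$, $S_1=S_2=\{0\}$, $R_1=\emptyset$ and $R_2=\{1\}$. A cover can copy the label of subsystem $1$, so $\hat\delta_G=0$. A $\KG$-resolution can hold $x_1$ near $0$ on secret histories and drive it near $1$ on all others, so $\hat\delta_\KG\ge1-2\eta$. An analysis that ignores the graph certifies nothing here.
\end{remark}

\section{Compositional Construction of Worst-Case Perturbations}\label{s:comp}
We now prove a converse. A resolution knows the whole history of all ancestors at once, whereas a perturbed subsystem knows only its current mode and the current states in $I_i$. We close this gap in two ways. Histories are encoded in small displacements of the states, so that they spread by one edge per step. The decisions of the resolution are then applied $N$ steps late, when the necessary information has arrived.

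\begin{theorem}[Completeness]\label{complete}
Let $\Sigma\in\Net_G$ and $\eps>0$. For all sufficiently small $\eta$ and every $\eta$-abstraction of $\Sigma$, there is $\Sigma'\in\Net_G$ with
\[
d(\Sigma,\Sigma')\le\eps\qquad\text{and}\qquad\delta(\Sigma')\ge\hat\delta_G-\eps.
\]
The sets $S_i'$ and $R_i'$ can be taken finite and disjoint.
\end{theorem}
\begin{proof}
Let $\rho$ and $T$ attain the maximum in \eqref{hat}. All histories below have length at most $T$.

\emph{Step 1: delaying the resolution.} For $H$ of length $k$, put $m=\max\{0,k-N\}$ and
\[
\xi(H)=f_{p(k-1)}\circ\dots\circ f_{p(m)}(\rho(H_m)).
\]
Let $a_0=0$ and $a_{t+1}=\omega(a_t)+2\nu$. This sequence increases. By (R2) and induction on $t$, the true run started at $\rho(H_m)$ is within $a_t$ of $\rho(H_{m+t})$ after $t$ steps. Hence
\begin{equation}\label{xi}
\|\xi(H)-\rho(H)\|\le a_N.
\end{equation}

\emph{Step 2: local views.} For $H$ of length $k$, let the \emph{view} $V_i(H)$ consist of $k$, the labels $\lambda_j$ with $\dist(j,i)\le k$, and the modes $p_j(t)$ with $t+\dist(j,i)\le k-1$. We claim:
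\begin{enumerate}
\item[(V1)] $\xi_i(H)$ is determined by $V_i(H)$;
\item[(V2)] $V_i(Hp)$ is determined by $p_i$ and the views $V_j(H)$, $j\in I_i$.
\end{enumerate}

By the locality of the maps $f_{j,p}$, the point $\xi_i(H)$ is a function of the points $\rho_j(H_m)$ with $\dist(j,i)\le k-m$ and of modes that belong to $V_i(H)$. If $m=0$, these points are given by labels in $V_i(H)$. If $m>0$, they depend only on $H_m|_{A_i}$, by (R3) and because $A_j\subseteq A_i$. Every $l\in A_i$ has $\dist(l,i)\le N=k-m$, so $H_m|_{A_i}$ is part of $V_i(H)$. This proves (V1).

For (V2), the label and the earlier modes of $i$ are in $V_i(H)$, and its new mode is $p_i$. For any other ancestor $l$ there is $j\in I_i$ with $\dist(l,j)=\dist(l,i)-1$. The entries of $V_i(Hp)$ that concern $l$ are then exactly those of $V_j(H)$.

\emph{Step 3: encoding views in states.} There are finitely many views, and $X_i$ has no isolated points. By (V1), we can give the views $V$ of subsystem $i$ pairwise distinct points $\zeta_i(V)\in X_i$, each within $\eta$ of the corresponding value of $\xi_i$. Put $z_i(H)=\zeta_i(V_i(H))$ and $a=a_N+\eta$. By \eqref{xi} and (R2),
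\begin{equation}\label{z}
\|z(H)-\rho(H)\|\le a,\qquad\|z(Hp)-f_p(z(H))\|\le b:=a+2\nu+\omega(a).
\end{equation}
For every history $Hp$ prescribe
\[
f'_{i,p_i}(z_{I_i}(H))=z_i(Hp).
\]
These prescriptions are consistent. Indeed, the argument determines the views $V_j(H)$ for $j\in I_i$, and by (V2) these and $p_i$ determine the right-hand side. By \eqref{z} and Lemma~\ref{ext}, each $f'_{i,p}$ extends from this finite set to a continuous map $X_{I_i}\to X_i$ within $\pi(b)$ of $f_{i,p}$.

A view of length zero is just a label. Let $S_i'$ and $R_i'$ consist of the points $\zeta_i$ of the labels with tags $\mathrm s$ and $\mathrm r$, respectively. They are disjoint and within Hausdorff distance $2\eta$ of $S_i$ and $R_i$. This defines $\Sigma'\in\Net_G$ with $d(\Sigma,\Sigma')\le\max\{2\eta,\pi(b)\}$.

\emph{Step 4: the level of $\Sigma'$.} The initial states of $\Sigma'$ correspond bijectively to $\Lambda$, and the correspondence preserves secrecy. By induction on time, the secret and non-secret runs of length $T$ are exactly the sequences $z(H_0),\dots,z(H_T)$ for secret and non-secret $H$, respectively. By \eqref{z},
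\[
\delta_T(\Sigma')\ge\hat\delta_G-2\omega(a).
\]
The numbers $a$ and $b$ depend only on $\eta$, $\omega$ and $N$, and they tend to zero with $\eta$.
\end{proof}

\section{Verification and the Interconnection Graph}\label{s:ver}
Formula \eqref{hat} involves unbounded horizons, so it is not yet an algorithm. In algorithmic statements we take the values $h_i(q)$, $q\in Q_i$, to be rational. Rounding them changes $\hat\delta_G$ by at most twice the rounding error. Since $\hat\delta_G$ is one of finitely many output distances, it suffices to decide whether $\hat\delta_G>\theta$ for rational $\theta$.

\subsection{Strongly Connected Graphs}
Let $Z$ be the product of $Q$ with the joint clock states. Write $c^0$ for the initial clock state, and $c\cdot p$ for the successor of $c$ under an allowed mode vector $p$.

\begin{proposition}\label{central}
Whether $\hat\delta_\KG>\theta$ can be decided by a search in a graph with $|Z|2^{|Z|}$ vertices.
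\end{proposition}
\begin{proof}
Let $q(0),\dots,q(T)$ follow $\Delta$ under admissible modes, with $q(0)\in\hat S$. Put $B_k=\{(\bar q,c)\in Z:\|h(\bar q)-h(q(k))\|\le\theta\}$, $W_T=B_T$, and
\[
W_k=\{(\bar q,c)\in B_k:\ \Delta_p(\bar q)\times\{c\cdot p\}\subseteq W_{k+1}\text{ for some allowed }p\}.
\]
Call the sequence $q$ covered if $W_0$ contains $(\bar q,c^0)$ for the grid point $\bar q$ of some non-secret $\lambda\in\Lambda$.

If $q$ is covered, then under any resolution we can choose modes one at a time so that a non-secret history stays in the sets $W_k$. So $\hat\delta_\KG\le\theta$ if all such sequences are covered.

If $q$ is not covered, let a resolution follow $q$ along a secret history. On non-secret histories let it choose successors outside $W_{k+1}$ as long as the current pair is in $B_k\setminus W_k$. There is no conflict, because the labels differ and (R3) is void. Since $W_T=B_T$, every non-secret history leaves some $B_k$. Hence $\hat\delta_\KG>\theta$.

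Finally, $W_k$ depends only on $q(k)$ and $W_{k+1}$. An uncovered sequence is therefore found by a backward search in $Z\times2^Z$.
\end{proof}

This is the estimator of \cite{YZL} with a controlled predecessor in place of the ordinary one, and it has the same state set.

\subsection{Fork-Free Graphs}
We use the following facts about automata on finite ranked trees \cite{TW}. They are effectively closed under intersection and under existential quantification of node markings. They can be made deterministic from the leaves upward, and their emptiness is decidable.

\begin{theorem}\label{dec}
If $G$ is fork-free, $\hat\delta_G$ is computable from the local abstractions.
\end{theorem}
\begin{proof}
The strongly connected components that are proper ancestors of a component $C$ are linearly ordered. Call the last one the parent of $C$. If there is none, the parent is an artificial root $o$. The components now form a tree. The set $A_C$ of ancestors of $C$ is the union of the components on the path from $o$ to $C$, and we put $A_o=\emptyset$.

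In this proof histories may have inadmissible modes. For a horizon $T$, let $\Tr_C$ be the tree of restrictions to $A_C$ of histories of length at most $T$, with an extra top node. The tree $\Tr_o$ is a path. A $G$-resolution up to time $T$ amounts to markings $\rho_C$ of the trees $\Tr_C$ by points of $Q_C$ that satisfy (R1) and (R2). Values at inadmissible or longer histories can always be filled in, because the successor sets are nonempty.

Fix a sequence $q^*(0),\dots,q^*(T)$ in $Q$ and an index $e\in[1;N]$. Call a history $H$ of length $T$ \emph{$e$-dead at $C$} if one of the following holds:
\begin{itemize}
\item some $i\in C$ has an inadmissible mode word;
\item $e\in C$ and $\lambda_e$ has tag $\mathrm s$;
\item $\|h_i(\rho_i(H_k))-h_i(q_i^*(k))\|>\theta$ for some $i\in C$ and $k\le T$.
\end{itemize}
This depends only on $H|_{A_C}$. By \eqref{hat}, $\hat\delta_G>\theta$ if and only if there are $T$, an admissible secret history $H^*$ of length $T$, a sequence $q^*$ and markings $\rho_C$ such that:
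\begin{enumerate}
\item[(a)] (R1) and (R2) hold, and $\rho_C(H_k^*|_{A_C})=q_C^*(k)$ for all $C$ and $k$;
\item[(b)] for every $e$, every history of length $T$ is $e$-dead at some component.
\end{enumerate}

\emph{Making (b) local.} We claim that (b) holds if and only if there are sets $M_C^e$ of leaves of the tree of the parent of $C$ such that, for every $e$:
\begin{enumerate}
\item[(b1)] the leaf of $\Tr_o$ lies in $M_C^e$ for some child $C$ of $o$;
\item[(b2)] each leaf of $\Tr_C$ whose restriction lies in $M_C^e$ is $e$-dead at $C$, or lies in $M_{C'}^e$ for some child $C'$ of $C$.
\end{enumerate}
Given such sets and a history, follow (b1) and (b2) down the component tree. This ends at a component where the history is $e$-dead.

Conversely, assume (b). Let $M_C^e$ contain the leaves all of whose completions to full histories are $e$-dead at $C$ or at a descendant of $C$. Suppose a leaf of $\Tr_C$ violates (b2). For each child $C'$ it has a completion that is not $e$-dead anywhere in the subtree of $C'$. These subtrees involve disjoint subsystems, so the completions can be combined. The result is not $e$-dead anywhere in the subtree of $C$, contrary to the definition of $M_C^e$. The same argument at $o$, with (b), gives (b1).

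\emph{Constructing automata.} An \emph{input} for $C$ is the tree of its parent with the following markings. Each node carries the current entries of $H^*$ and $q^*$, the values of $\rho$ on the proper ancestor components of $C$, and a bit saying whether the node is a restricted prefix of $H^*$. Each leaf also records its membership in the sets $M_C^e$. Call an input \emph{good} if the remaining data for $C$ and its descendants can be chosen to satisfy their parts of (a) and (b2). We construct one automaton that recognizes the good inputs of every depth, by induction from the bottom of the component tree.

Pull the input markings back to $\Tr_C$ along the restriction map. On $\Tr_C$ an automaton guesses $\rho_C$, the new prefix bit and the sets $M_{C'}^e$ of the children. It checks the bit, (a) and (b2) by carrying along each branch the previous markings, the clocks and one deadness bit for each $e$. It also runs the automata of the children.

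Make this automaton deterministic from the leaves upward. In a pulled-back tree, siblings with the same restriction have identical marked subtrees, so they receive the same state. The automaton can therefore be evaluated on the tree of the parent: the state of each child node is supplied to all directions that restrict to it. This is the required automaton for $C$.

The inputs for the children of $o$ are words. We combine their automata with checks of (b1) and of the secrecy and admissibility of $H^*$, with all prefix bits true. The resulting language is nonempty exactly when $\hat\delta_G>\theta$.
\end{proof}

Each level of the component tree adds one exponential to the cost of this construction.

\subsection{Graphs with a Fork}
Call a network \emph{rational} if its maps are piecewise affine and its sets are finite unions of polytopes, all with rational data. The next result concerns every verification method, not only abstractions.

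\begin{theorem}\label{undec}
Fix a graph $G$ with a fork. No algorithm halts on exactly those rational networks on $G$ that satisfy $\delta_G^+<1/2$. This remains true when all dwell times are $1$ and it is promised that $\delta_G^+=0$ or $\delta_G^+\ge1$.
\end{theorem}
\begin{proof}
A Wang tile is a unit square with colored edges. It is undecidable whether a finite tile set can tile some rectangle so that adjacent edges match and the outer boundary is white; see \cite{vEB,GR}. The positive instances are recursively enumerable, so the negative ones are not. From a tile set we compute a rational network with $\delta_G^+=0$ in the negative case and $\delta_G^+\ge1$ in the positive case.

\emph{The network.} Take $j_1,j_2$ as in the definition of a fork, and simple paths from them to a common descendant. Cut both at the first vertex of the first path that lies on the second, and call this vertex the \emph{referee}. It differs from $j_1$ and $j_2$, and the two paths now meet only there. Encode the tiles by rational points of $[0,1]$ at mutual distance at least $4\beta>0$, with $\beta$ rational.

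Subsystems $j_1,j_2$ have states $(u,z)\in([0,\frac14]\cup[\frac34,1])\times[0,1]$, modes $\{0,1\}$ and dynamics $(u,z)^+=(p,z)$. We read $u$ as a bit. Interior vertices of the paths have the same state set and one mode, and copy the state of their predecessor. The subsystems off the paths have state set $[0,1]$, one mode and zero dynamics. Every subsystem except the referee has output $0$, $S_i=\{0\}$ and $R_i=\emptyset$. The referee thus receives pairs $(u_s,z_s)$, $s=1,2$, where $u_s$ is the mode of $j_s$ delayed by a fixed number of steps, at most $N$.

The modes of the referee are four letters $\mathsf w,\mathsf a,\mathsf b,\mathsf e$. A \emph{trigger} is a word
\[
\mathsf w^N\mathsf a^M\mathsf b^{M'}\mathsf w^L\mathsf e,\qquad M,M',L\ge1.
\]
Suppose $u_s=1$ exactly once during $\mathsf a^M$, at position $m_s$, and exactly once during $\mathsf b^{M'}$, at position $n_s$. Then we call $(m_s,n_s)$ the \emph{question} of $j_s$. The questions are \emph{valid} if both exist and
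\[
(m_2,n_2)-(m_1,n_1)\in\{(0,0),(1,0),(0,1)\}.
\]
A pair of tiles $(t_1,t_2)$ \emph{passes} valid questions if two conditions hold. The tile $t_1$ is white on those edges of cell $(m_1,n_1)$ that lie on the boundary of the $M\times M'$ rectangle. The tiles are equal if the two cells are equal, and match along the common edge otherwise.

A finite automaton that reads the letters and the two bits can recognize triggers and determine validity and the set of passing pairs. Let it also remember the last letter and which of two start states, secret or non-secret, it came from.

The referee has state $(v,y)$, with $y\in[0,1]$ and with $v$ in a union of intervals $[n,n+\frac14]$, one for each automaton state $n\in\mathbb N$. The next $v$ is the next automaton state. The next $y$ is $0$, unless the start was non-secret and the current letter completes a trigger. In that case it is $1$ for invalid questions, and for valid ones it is
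\[
\psi(z_1,z_2)=\max\Big(\{0\}\cup\big\{1-\|(z_1,z_2)-(t_1,t_2)\|/\beta:\ (t_1,t_2)\text{ passes}\big\}\Big).
\]
The output consists of $y$ and the number of the last letter, in $\{1,2,3,4\}$, or $0$ at the start. The sets $S_i$ and $R_i$ of the referee are the two start states with $y=0$. This network is continuous and rational.

\emph{No tiling.} Let $\Sigma'\in\Net_G$ be within $\eps<\min\{1/4,\beta/N\}$ of it. Bits and automaton states then evolve as before, and each $z$-value arrives with error less than $\beta$. Given a secret run of $\Sigma'$, let the cover use the same letters and the same initial states, except for a non-secret start of the referee. On both runs $y\in[0,\eps]$, except possibly on the cover just after a trigger. At most one prefix of the letter word is a trigger, and we may assume that there is one.

For each cell $(m,n)$, let $j_s$ ask that question by using mode $1$ at the two required times and mode $0$ otherwise. The prefix $\mathsf w^N$ leaves room for the delay. Neither $j_{3-s}$ nor the referee is an ancestor of $j_s$, and all other subsystems have a single mode. As the initial state is fixed, the $z$-value that $j_s$ sends for the final test depends only on its own question. Let $\tau_s(m,n)$ be a tile nearest to this value.

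If $(\tau_1(m_1,n_1),\tau_2(m_2,n_2))$ passed all valid questions, then $\tau_1=\tau_2$ would be a tiling. So it fails for some valid questions, and the cover asks these. Then $\psi=0$, because otherwise the values sent would be less than $2\beta$ from a passing pair, and that pair would be the nearest one. Hence $\delta(\Sigma')\le\eps$, and $\delta_G^+=0$.

\emph{A tiling $\tau$ exists.} Take an $\eta$-abstraction with the exact initial points and with product grids containing the bits, the automaton states, $0$, $1$ and the tile codes in the relevant coordinates. Use the same grid along both paths, with gaps at most $\eta$ in $z$.

Let the resolution follow the dynamics, rounding $y$ to the grid, with one exception. From time $N+M+M'$ on, where $M\times M'$ is the size of $\tau$, subsystem $j_s$ checks whether its own modes formed a question $(m,n)$. If so, it moves $z$ by one grid step at a time until it reaches $\tau(m,n)$. This satisfies (R1)--(R3).

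Take a secret history whose letters form the trigger with these $M,M'$, and with $L$ so large that both codes arrive in time. A non-secret history either shows a different letter at some time, or ends with $y=1$ while the secret history has $y=0$. So $\hat\delta_G\ge1$ for arbitrarily small $\eta$, and Theorem~\ref{complete} gives $\delta_G^+\ge1$.
\end{proof}

\subsection{Main Result}
It remains to compare the robust and nominal levels. An \emph{$r$-pseudo-run} is a sequence $\tilde x$ in $X$ with $\|\tilde x(k+1)-f_{p(k)}(\tilde x(k))\|\le r$ for admissible modes. Let $E(r)$ be the supremum of $\|h(x(k))-h(\tilde x(k))\|$ over all $k$, all secret or non-secret runs $x$, and all $r$-pseudo-runs with the same modes and $\|\tilde x(0)-x(0)\|\le r$.

\begin{lemma}\label{track}
Every $\eta$-abstraction satisfies $\hat\delta_\KG\le\delta(\Sigma)+2E(2\nu)$.
\end{lemma}
\begin{proof}
Along each history, a resolution is a $2\nu$-pseudo-run. Given a secret history, take a secret run with the same modes that starts within $\eta$ of its labels. Take a cover of this run with output distance at most $\delta(\Sigma)$. Then take a non-secret history with the modes of the cover and with labels within $\eta$ of its initial state. The first and last steps each cost at most $E(2\nu)$.
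\end{proof}

\begin{theorem}\label{main}
Let $G$ be any directed graph and $\Sigma$ a network on $G$ as in Definition~\ref{net}. For arbitrary $\eta$-abstractions put
\[
b_G(\eta)=\hat\delta_G+2\omega(2\eta),\qquad b_\KG(\eta)=\hat\delta_\KG+2\omega(2\eta).
\]
\begin{enumerate}
\item[(i)] We have $\delta(\Sigma)\le\delta_G^+(\Sigma)\le b_G(\eta)\le b_\KG(\eta)$, and $b_G(\eta)\to\delta_G^+(\Sigma)$ as $\eta\to0$.
\item[(ii)] There is an algorithm that, given a rational network on $G$ and a rational $\theta$, halts exactly when $\delta_G^+<\theta$, if and only if $G$ is fork-free.
\item[(iii)] The abstract level $\hat\delta_\KG$ is computable for every $G$. We have $b_\KG(\eta)\to\delta(\Sigma)$ if $\Sigma$ satisfies the stability, dwell-time and small-gain hypotheses of \cite[Theorems 21 and 24]{LSZ}. The same limit holds for all $\Sigma$ in a dense $G_\delta$ subset of $\Net_G$.
\end{enumerate}
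\end{theorem}
\begin{proof}
(i) Theorem~\ref{sound} gives $\delta_G^+\le b_G(\eta)$. Theorem~\ref{complete} gives $\limsup_{\eta\to0}\hat\delta_G\le\delta_G^+$. The other inequalities were noted above.

(ii) For a rational network we can compute a Lipschitz modulus and rational abstractions. If $G$ is fork-free, compute $b_G(1/n)$ for $n=1,2,\dots$ by Theorem~\ref{dec}, and halt when it is below $\theta$. This is correct by (i). The converse is Theorem~\ref{undec}.

(iii) Computability is Proposition~\ref{central}. By (i) and Lemma~\ref{track}, the limit holds whenever $E(r)\to0$ as $r\to0$.

Under the hypotheses of \cite{LSZ} the maps are continuous, and the proofs of Theorems 21 and 24 there provide the following. There are functions $\mathcal V_i$ of two states and their common mode and clock, constants $\kappa_i\in(0,1)$, and $\mathcal K_\infty$ functions $\alpha_i,\overline\alpha_i,\chi_i,\gamma_i,\sigma_i$. Initially $\mathcal V_i\le\overline\alpha_i(\|x_i-\tilde x_i\|)$. The internal and external outputs of subsystem $i$ differ by at most $\alpha_i^{-1}(\mathcal V_i)$. Along a run and an $r$-pseudo-run with the same modes, and with internal inputs $w_i,\tilde w_i$,
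\[
\mathcal V_i(k+1)\le\kappa_i\mathcal V_i(k)+\chi_i(\|w_i(k)-\tilde w_i(k)\|)+\gamma_i(r).
\]
The derivation of this inequality in \cite{LSZ} does not use that the second state lies on a grid. Finally,
\[
\chi_i\Big(\max_{j}\alpha_j^{-1}(\sigma_j(t))\Big)<(1-\kappa_i)\sigma_i(t)\qquad(t>0),
\]
where $j$ ranges over the subsystems that supply internal inputs to $i$.

Fix $t>0$. For small $r$, the inequalities $\mathcal V_i\le\sigma_i(t)$, $i\in[1;N]$, hold initially and are preserved. So $E(r)\le\max_i\alpha_i^{-1}(\sigma_i(t))$. Since $t$ is arbitrary, $E(r)\to0$.

For the last assertion, (i) applied to $\KG$ shows that $b_\KG(\eta)\to\delta_\KG^+$. The function $\delta^+_\KG$ is upper semicontinuous by its definition. Each $\delta_T$ is continuous on $\Net_G$, since runs of length $T$ depend continuously on the maps and initial states, uniformly in the latter. So $\delta$ is lower semicontinuous, and
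\[
\{\delta_\KG^+=\delta\}=\bigcap_{n\ge1}\{\delta_\KG^+-\delta<1/n\}
\]
is a $G_\delta$ set.

To see that it is dense, take an $\eta$-abstraction of any network. Choose $r_0\in(0,\eta]$ so that the closed $r_0$-balls around the points of each $Q_{I_i}$ are disjoint. On the ball around $q$, replace $f_{i,p}$ by a grid point nearest to $f_{i,p}(q)$. The change is at most $\eta+\omega(\eta)$. Extend by Lemma~\ref{ext}, and take $\hat S_i,\hat R_i$ as initial sets. The resulting networks tend to the given one as $\eta\to0$. Their runs stay on the grid, and for $r\le r_0$ the pseudo-runs in the definition of $E(r)$ stay within $r$ of them. So each of these networks has $E(r)\to0$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{complete} perturbs the initial sets as well as the dynamics. We make no completeness claim for perturbations of the dynamics alone. Genericity in (iii) refers to the uniform metric $d$, and not to a smooth topology.
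\end{remark}

\section{Illustrative Example}\label{s:ex}
Consider a ring of $N\ge2$ subsystems with $X_i=[-1,1]$, modes $\pm1$, dwell time $1$ and
\[
x_i^+=\sat(1.07x_i+0.03x_{i-1}+0.16p_i),\qquad y_i=x_i.
\]
Indices are taken modulo $N$, and $\sat$ is the projection onto $[-1,1]$. Let $S_1=[0.5,1]$ and $R_1=[-1,0.5]$. For $i\ge2$ let $S_i=[-1,1]$ and $R_i=\emptyset$. Both modes expand distances away from saturation. We take $\omega(r)=1.1r$, so $\nu=4.2\eta$, and we set $\sgn0=1$. We show that for every $N$ and every $\eta\le10^{-4}$,
\begin{equation}\label{ex}
0.5=\delta(\Sigma)=\delta_G^+(\Sigma)\le b_G(\eta)\le0.5+21.2\eta.
\end{equation}

The initial value $x_1(0)=1$ gives $\delta(\Sigma)\ge0.5$. For the upper bound put $r=2\nu\le10^{-3}$. Fix a resolution and a secret history, with abstract states $q(k)$. Let the cover $\bar q$ start from a point of $\hat R_1$ within $\eta$ of $0.5$, and copy the other labels. Put $e=\bar q-0.8q$. Initially $\|e\|\le0.3+2r$.

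Suppose this bound holds at some time. Let $t_i=1.07e_i+0.03e_{i-1}$ and choose $\bar p_i=-\sgn t_i$. If $u_i,\bar u_i$ are the arguments of $\sat$ for the two sequences, then
\[
\bar u_i-0.8u_i=t_i+0.16(\bar p_i-0.8p_i).
\]
The last term has sign $\bar p_i$ and modulus $0.032$ or $0.288$. Hence
\[
|\bar u_i-0.8u_i|\le\max\{1.1(0.3+2r)-0.032,\ 0.288\}=0.298+2.2r.
\]
Moreover $|\sat\bar u-0.8\sat u|\le\max\{|\bar u-0.8u|,\,0.2\}$. For $|u|\le1$ this holds because $\sat$ is nonexpansive and fixes $0.8u$. For $u>1$ we have $0.8-|\bar u-0.8u|\le\sat\bar u\le1$, and $u<-1$ is symmetric.

The resolution adds at most $1.8r$, so the next error is at most $0.298+4r\le0.3+2r$. Thus $\|\bar q-q\|\le0.5+2r$ at all times, and $\hat\delta_G\le0.5+16.8\eta$. Adding $2\omega(2\eta)=4.4\eta$ and using Theorem~\ref{main}(i) proves \eqref{ex}.

This network has no precise abstraction of the kind used in \cite{LSZ}. Let $x$ be a run with $\|x(0)\|\le0.94$ under the feedback $p_i=-\sgn x_i$. We claim that no other run $x'$ stays within $0.1$ of $x$ forever. For $k\ge1$ we have $\|x(k)\|\le0.874$, so neither run would saturate. Different modes would give a gap of at least $0.32-0.11>0.1$. Under equal modes the gap grows by a factor of at least $1.04$ per step. This proves the claim.

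Suppose now that a finite system admitted an $\hat\eps$-InitSOP simulation relation \cite[Definition 9]{LSZ} with $\hat\eps\le0.05$. Two of the secret initial states $(t,0,\dots,0)$, $0.5\le t\le0.9$, with all initial modes $-1$, would be related to one abstract state. Conditions 2, 3(a) and 3(b) of that definition would give a run from the second state within $0.1$ of the feedback run from the first. This contradicts the claim.

Pseudo-runs of this network need not even be close to true runs. For small $r>0$, consider the $r$-pseudo-run $\mathbf1,\mathbf1,(0.94-r)\mathbf1$, continued by the feedback. A run within $0.05$ of it equals $\mathbf1$ at time $1$, so its entries at time $2$ are $0.94$ or $1$. By the claim, they would have to equal $0.94-r$.

\section{Conclusion}\label{s:con}
For continuous deterministic switched networks on finite unions of compact boxes, local abstractions bound the opacity level without stability, dwell-time or small-gain conditions, and the bounds converge to the robust level. Sound and complete certification of robust opacity is possible exactly on fork-free graphs. On every graph, a computable bound converges to the nominal level for small-gain networks and for generic networks. We leave open whether the cost of Theorem~\ref{dec} can be reduced, and whether the same classification holds for current-state and infinite-step opacity.

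\end{document}
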